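# DAG-Structured Clustering by Nearest Neighbors: A Short Proof of Recovery

Claude

*Autonomous unpublished manuscript*

## A Algorithmic Details

LLAMA (Monath et al., 2021) builds a DAG of overlapping clusters by repeatedly merging every cluster with its nearest neighbor. Its main guarantee, Theorem 1 of that paper, is that the DAG contains the target partition of any model-based separated dataset. We prove this with a one-line size bound and a single invariant, without case analysis. The proof also removes two assumptions of the original, that the linkage function is symmetric and has no ties, and it gives the exact worst-case number of rounds.

### A.1 Linkage Functions & Nearest Neighbor Merging

Let $X$ be a set of $N \ge 1$ points. A *linkage function* assigns a real similarity $f(A,B)$ to each ordered pair of nonempty subsets of $X$.

LLAMA starts from $\mathcal{H}^{(0)} = \{\{x\} \mid x \in X\}$. If $\mathcal{H}^{(i)}$ has only one member, it stops. Otherwise each $C \in \mathcal{H}^{(i)}$ chooses a nearest neighbor $n_i(C)$, and the resulting unions form round $i+1$:

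$$n_i(C) \in \operatorname*{argmax}_{B \in \mathcal{H}^{(i)} \setminus \{C\}} f(C,B), \qquad \mathcal{H}^{(i+1)} = \{\, C \cup n_i(C) \mid C \in \mathcal{H}^{(i)} \,\}. \tag{1}$$

Ties may be broken arbitrarily. Each $\mathcal{H}^{(i)}$ is a set of subsets of $X$, so a union formed twice is kept once. The output is $\mathcal{D} = \bigcup_i \mathcal{H}^{(i)}$.

We take the algorithm in the form analyzed in the supplement of Monath et al. (2021, §B.1), with "nearest" meaning most similar. All our references to their arguments are to that supplement.

### A.2 Model-Based Separation

Let $G$ be an undirected graph on $X$, unknown to the algorithm. Call a nonempty subset of $X$ *connected* if it induces a connected subgraph of $G$. Following Monath et al. (2019, Definition 1), $X$ is *model-based separated* with respect to $f$, with latent graph $G$, if for all nonempty $C, B, B' \subseteq X$,

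$$C \cup B \text{ connected and } C \cup B' \text{ not connected} \quad\Longrightarrow\quad f(C,B) > f(C,B'). \tag{2}$$

The *target partition* $\mathcal{H}^\star$ is the set of connected components of $G$.

## B Theoretical Analysis

### B.1 Model-Based Separation Theorem

**Lemma 1** For any linkage function, every member of $\mathcal{H}^{(i)}$ has at least $i+1$ points.

*Proof.* This holds for $i=0$ and follows inductively from (1), since the union of two distinct sets is strictly larger than the smaller of them. □

**Theorem 1** Let $X$ be model-based separated with respect to a linkage function $f$. Then each $C^\star \in \mathcal{H}^\star$ belongs to $\mathcal{H}^{(i)}$ for some $i < |C^\star|$. In particular, $\mathcal{H}^\star \subseteq \mathcal{D}$, that is, the target partition is $\mathcal{D}$ consistent.

*Proof.* Fix $C^\star$. Call round $i$ *good* if every point of $C^\star$ lies in a connected member of $\mathcal{H}^{(i)}$. Such members are subsets of $C^\star$, because $C^\star$ is a component. Round $0$ is good, and by Lemma 1 round $|C^\star|$ cannot be. It therefore suffices to show that if round $i$ is good and $C^\star \notin \mathcal{H}^{(i)}$, then round $i+1$ takes place and is good.

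Take any $x \in C^\star$ and a connected $C \in \mathcal{H}^{(i)}$ containing it. Since $C \subsetneq C^\star$ and $C^\star$ is connected, an edge joins $C$ to some $y \in C^\star \setminus C$. Take a connected $B \in \mathcal{H}^{(i)}$ containing $y$. Then $B \neq C$, so round $i+1$ takes place, and the edge makes $C \cup B$ connected. As $f(C, n_i(C)) \ge f(C,B)$, condition (2) forces $C \cup n_i(C)$ to be connected too. This is a connected member of $\mathcal{H}^{(i+1)}$ containing $x$. □

**What makes this proof simpler?** The only earlier proof known to us is that of Monath et al. (2021, §B.1), which has two stages. An induction with three cases first classifies every nearest neighbor pair of every round: either both clusters lie in one target cluster, or one of them contains a whole target cluster. A separate argument by contradiction then examines the first round with no pair inside $C^\star$.

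Both stages use the fact that an unfinished piece of $C^\star$ has a connected partner available. To justify this, one needs the current pieces to be connected and to cover $C^\star$, which their induction hypothesis does not record. The proof above takes the existence of a connected cover as its only invariant, and this makes both stages unnecessary. We never classify pairs, and we never follow $C^\star$ after it has formed. Lemma 1 supplies progress, so we also do not need the number of clusters to decrease, which is where their analysis uses symmetry (their §B.3).

The use of (2), that the best merge is connected whenever some available merge is, is not new. It appears in the analysis of agglomerative clustering by Monath et al. (2019, §2.2) and in Case C of Lemma 1 of Monath et al. (2021). Our Lemma 1 is the analogue for overlapping sets of the familiar doubling of component sizes in the algorithm of Borůvka (1926).

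### B.2 Noisy Model-Based Separation Analysis

Monath et al. (2021, §B.2) also treat a noisy version of separation. Their proof draws two consequences from that assumption: a connected cover after the first round (their Eq. 17), and separation for clusters of more than one point. Taking these two properties as hypotheses, our argument applies unchanged.

**Proposition 1** Suppose that every non-isolated vertex of $G$ lies in a connected member of $\mathcal{H}^{(1)}$, and that (2) holds whenever $C$, $B$ and $B'$ each have at least two points. Then the conclusion of Theorem 1 holds.

*Proof.* A component with one point belongs to $\mathcal{H}^{(0)}$. For any other component, round $1$ is good, so we start the proof of Theorem 1 there. By Lemma 1, it then applies (2) only to sets with at least two points. □

### B.3 Complexity

**Proposition** *(Termination & Space Complexity)*. For any linkage function, LLAMA stops after at most $N-1$ rounds, and $|\mathcal{D}| \le N^2$.

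*Proof.* If round $N-1$ is reached, Lemma 1 gives $\mathcal{H}^{(N-1)} = \{X\}$. By (1), the number of clusters never increases. Hence $\mathcal{D}$ is a union of at most $N$ families, each with at most $N$ members. □

Let $K$ be the size of the largest target cluster. Monath et al. (2021, §B.3) state that $K$ rounds suffice for recovery. Theorem 1 saves one round, and no further saving is possible.

**Proposition** *(Number of Rounds)*. On model-based separated data, every target cluster has appeared by round $K-1$. For every $K$, there is an instance with a symmetric linkage function that needs $K-1$ rounds.

*Proof.* The first statement is contained in Theorem 1. For the second, let $G$ be the path on $X = \{1,\dots,K\}$, whose connected sets are the intervals. Define

$$f(A,B) = \begin{cases} \dfrac{\max(A \cup B)}{K+1} - |A \cup B| & \text{if } A \cup B \text{ is an interval,} \\[2mm] -K & \text{otherwise.} \end{cases}$$

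This function is symmetric. It satisfies (2) because every value in the first case exceeds $-K$. Among unions that are intervals, it prefers the shortest and, among those, the rightmost.

Suppose that $i \le K-2$ and that $\mathcal{H}^{(i)}$ consists of all intervals with $i+1$ points, as it does for $i=0$. Each interval then chooses its shift by one to the right, except the last, which chooses its shift by one to the left. Thus $\mathcal{H}^{(i+1)}$ consists of all intervals with $i+2$ points. The target cluster $X$ therefore first appears in round $K-1$. □
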